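# Analysis of Hopfield Networks with Bounded Synapses via a Sharp Gaussian Equivalence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Hopfield networks of $N$ neurons in which each synapse is a general, possibly random, function of the history of the product of the two activities it connects. The main example is *learning within bounds*, the online rule proposed by Hopfield and Parisi to avoid catastrophic forgetting. Its theory rests on an unproved replacement of the couplings by a weighted Hebbian matrix plus independent Gaussian noise. Under natural size bounds, we give a necessary and sufficient condition on the Fourier coefficients of a rule for this replacement to be valid. The equivalence covers the energy barriers and the worst-case graded-response retrieval dynamics around all patterns simultaneously. Learning within bounds satisfies the condition. We deduce that, with suitable bounds, a network trained on a long stream of patterns stores the last $N/100$ of them and has lost those older than $N/8$. The proof is based on a central limit theorem for local fields that is uniform over all states of the network and needs no smoothness or symmetry of the rule.

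## 1 Introduction

A learning system with finite resources that receives an unending stream of data has to discard old information in order to acquire new information. Whether a simple training rule does so gradually, or loses everything at once, is a basic question of continual learning. Associative memories are among the oldest models in which it can be posed precisely.

A Hopfield network [10] stores patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ near local minima of the energy $\mathcal H(\sigma)=-\frac12\sigma^\top J\sigma$. Under the Hebbian rule $J_{ij}\propto\sum_\mu\xi_i^\mu\xi_j^\mu$, retrieval collapses for all patterns once $p/N$ is too large. Hopfield [10], Nadal, Toulouse, Changeux and Dehaene [19], and Parisi [22] proposed to let the synapses saturate:
$$
w_{ij}\leftarrow\big[w_{ij}+\xi_i^\mu\xi_j^\mu\big]_B,\qquad [x]_B:=\max(-B,\min(x,B)).\tag{1}
$$
Parisi observed numerically that for $B$ of order $\sqrt N$ the network retains a number of recent patterns proportional to $N$. The analysis is difficult because each weight depends non-linearly on the whole ordered history, and the weights are correlated along every cycle of neurons.

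Sompolinsky argued that a non-linear function of the Hebbian sum acts like a linear one plus independent Gaussian noise [24]; see also van Hemmen [8]. Van Hemmen, Keller and Kühn [9] extended this approach to iterated rules. It leads to weighted Hebbian models of the type studied by Mézard, Nadal and Toulouse [17]. The Gaussian replacement remains the starting point of recent work, such as that of Feng and Brunel [7] on discrete synapses and of Lepre [14] on the rule (1). Other approaches avoid the correlations. Derrida and Nadal [5] treat extremely diluted asymmetric networks, while Amit and Fusi [1] and Lahiri and Ganguli [12] study signal-to-noise ratios. On the rigorous side, Newman [20] proved linear capacity for the Hebbian rule, and Mazza [15] proved storage of order $N/\log N$ patterns for functions of the Hebbian sum. For the fully connected network (1), we know of no proof of either the replacement or a memory span of order $N$.

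Gaussian equivalence is better understood elsewhere in machine learning. Cheng and Singer [4] and Fan and Montanari [6] established it for spectra of kernel matrices. Hu and Lu [11] and Montanari and Saeed [18] established it for empirical risk minimisation. Spectra do not determine the landscape around a pattern, and the latter results use conditionally independent samples, whereas in a symmetric network every neuron enters both a row and a column.

In the first part of this paper we characterise the rules for which the replacement is valid. The rule may be history-dependent, discontinuous and stochastic, and the observables include trajectories from adversarial cues. In the second part we apply the criterion to (1) and prove upper and lower bounds of order $N$ on the memory span. The criterion can also fail for a standard rule: binary synapses satisfy it for even $p$ and violate it for odd $p$.

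## 2 Model and main results

Let the $\xi_i^\mu$ be independent uniform signs, where $p=p_N$ satisfies $\log p=o(N)$. Write $x_i=(\xi_i^\mu)_{\mu\le p}$ for the history of neuron $i$. Products of histories are taken coordinate-wise. A *rule* is a function $F=F_N\colon\{\pm1\}^p\times[0,1]\to\mathbb R$. It produces the couplings
$$
J_{ij}=N^{-1/2}F(x_ix_j,\omega_{ij})\quad(i\ne j),\qquad J_{ii}=0,
$$
where the $\omega_{ij}=\omega_{ji}$ are independent and uniform. They model the initial state and internal randomness of each synapse.

For $S\subset[p]$ let $\chi_S(y)=\prod_{\mu\in S}y_\mu$ and $\widehat F(S)=\mathbf E F(y,\omega)\chi_S(y)$, with $(y,\omega)$ uniform. We set
$$
a_\mu=\widehat F(\{\mu\}),\qquad\lambda_\mu=\sqrt N a_\mu,\qquad\theta=\mathbf EF^2,\qquad b=\Big(\theta-\sum_\mu a_\mu^2\Big)^{1/2},
$$
and assume throughout that, for some constant $K$,
$$
\mathbf EF^4\le K,\qquad\max_\mu|\lambda_\mu|\le K,\qquad\sum_\mu|\lambda_\mu|\le KN.\tag{2}
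$$
The *linear model* has the same patterns, zero diagonal, and
$$
\widetilde J_{ij}=N^{-1/2}\Big(\sum_\mu a_\mu\xi_i^\mu\xi_j^\mu+b\,g_{ij}\Big),
$$
with independent standard Gaussians $g_{ij}=g_{ji}$. It is itself produced by a rule, denoted $\widetilde F$.

We compare the two models through the joint statistics of finitely many states and their local fields, in the spirit of action convergence [2]. A *test* consists of the following $N$-independent data:

- a finite label set $\mathcal L$ and non-empty finite sets $V_l\subset[-1,1]^r$ for $l\in\mathcal L$;
- Lipschitz maps $\psi(l,v,\cdot)\colon\mathbb R^r\to\mathbb R^q$ and $\Psi\colon\mathbb R^q\to\mathbb R$.

A *labelling* is a deterministic map $\ell\colon\{\pm1\}^p\to\mathcal L$, which may depend on $N$. With $\ell_i=\ell(x_i)$ and $v\in\prod_iV_{\ell_i}$, define
$$
m(v)=\frac1N\sum_i\psi\big(\ell_i,v_i,(Jv)_i\big),\qquad
\Phi(J,\ell)=\frac1N\log\sum_ve^{N\Psi(m(v))},\qquad
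\Phi_\infty(J,\ell)=\max_v\Psi(m(v)).
$$
We call $F$ *Gaussian equivalent* if $\Phi(J,\ell)-\Phi(\widetilde J,\ell)\to0$ in probability for every test and every sequence of labellings.

**Theorem 2.1.** *A rule satisfying (2) is Gaussian equivalent if and only if*
$$
\delta:=\sqrt N\max_{|S|\ne1}|\widehat F(S)|\longrightarrow0\qquad\text{and}\qquad\max_{S\neq\emptyset}|\widehat{F^2}(S)|\longrightarrow0.\tag{3}
$$
*In this case, the maximum of $|\Phi(J,\ell)-\Phi(\widetilde J,\ell)|$ over any deterministic family of $e^{o(N)}$ labellings tends to zero in probability. The same holds for $\Phi_\infty$.*

**Remark 2.2.**

(i) The usual free energy is the special case $V_l=\{\pm1\}$, $\psi(l,v,h)=\beta vh/2$, $\Psi(m)=m$.

(ii) The correlations along cycles are $\mathbf EJ_{12}J_{23}\cdots J_{k1}=N^{-k/2}\sum_S\widehat F(S)^k$ for $k\ge3$. A single coefficient of order $N^{-1/2}$ changes neither the leading order of these correlations nor the limiting spectral density. By Theorem 2.1, it does destroy the equivalence.

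### 2.1 Retrieval

Fix $d\in(0,1/2]$. Following Newman [20], we measure the stability of a pattern by its energy barrier
$$
\operatorname{Bar}_\nu(d)=\frac1N\min\big\{\mathcal H(\sigma)-\mathcal H(\xi^\nu):\operatorname{dist}(\sigma,\xi^\nu)=\lfloor dN\rfloor\big\},
$$
where $\operatorname{dist}$ is the Hamming distance. If the barrier is positive, then energy-decreasing single-neuron updates started at $\xi^\nu$ end at a fixed point with fewer than $dN$ errors.

For a Lipschitz activation $f\colon\mathbb R\to[-1,1]$, consider also the dynamics $v^{s+1}=f(Jv^s)$. The worst overlap after $t$ steps is
$$
\operatorname{Ov}_\nu(d,t)=\min\big\{N^{-1}\langle v^t,\xi^\nu\rangle:v^0\in\{\pm1\}^N,\ \operatorname{dist}(v^0,\xi^\nu)\le dN\big\}.
$$
Here the cue may be chosen with full knowledge of $J$. Tildes denote the same quantities for $\widetilde J$.

**Corollary 2.3.** *Under (2) and (3), for fixed $d,t,f$,*
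$$
\max_{\nu\le p}\big|\operatorname{Bar}_\nu(d)-\widetilde{\operatorname{Bar}}_\nu(d)\big|+\max_{\nu\le p}\big|\operatorname{Ov}_\nu(d,t)-\widetilde{\operatorname{Ov}}_\nu(d,t)\big|\longrightarrow0\quad\text{in probability}.
$$

### 2.2 Bounded synapses

Let $B$ be an integer and let $w_0=w_0(\omega)$ be uniform on $\{-B,\dots,B\}$. The rule (1) is
$$
w_\mu=[w_{\mu-1}+y_\mu]_B,\qquad F(y,\omega)=w_p/B.\tag{4}
$$
The *age* of pattern $\nu$ is $p-\nu$. We introduce
$$
\Lambda(s)=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{e^{-\pi^2k^2s/8}}{k^2},\qquad b_*^2=\frac13-\int_0^\infty\Lambda(s)^2\,\mathrm ds\approx0.052 .
$$

**Theorem 2.4.** *Let $B/\sqrt N\to\kappa\in(0,\infty)$ and $p/N\to\infty$.*

*(i) The rule (4) satisfies (2) and (3), and is therefore Gaussian equivalent. Moreover $b\to b_*$, and $\lambda_{p-n}\to\Lambda(s)/\kappa$ whenever $n/B^2\to s$.*

*(ii) If $\kappa\le2/5$, there are $\gamma,\varepsilon>0$ and $d\le1/500$ such that, with probability tending to one, $\operatorname{Bar}_\nu(d)\ge\varepsilon$ for all patterns of age at most $\gamma N$. For $\kappa=1/5$ one can take $\gamma=1/100$ and $d=1/2000$.*

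*(iii) If $\Lambda(s)<\kappa b_*/\sqrt\pi$, then for every $d\in(0,1/2]$, with probability tending to one, $\operatorname{Bar}_\nu(d)<0$ for all patterns of age at least $s\kappa^2N$. For $\kappa=1/5$ this covers all ages from $N/8$ on. For $\kappa\ge10$ it covers all patterns.*

If $p/(N\log N)\to\infty$, the initial weights are irrelevant, and they may for instance all be zero (see Subsection B.3).

### 2.3 Binary synapses

**Corollary 2.5.** *Let $F=\operatorname{sign}(\sum_\mu y_\mu)$, with ties broken by a fair coin, and let $p/N\to\alpha\in(0,\infty)$. Along odd $p$, the rule is not Gaussian equivalent. Along even $p$ it is, and if $\alpha\le0.038$ there is $\varepsilon>0$ such that $\min_\nu\operatorname{Bar}_\nu(0.003)\ge\varepsilon$ with probability tending to one.*

The obstruction for odd $p$ is the product of all patterns. By a classical symmetry of the majority function [21, Section 5.3], it is imprinted with the same absolute strength as a pattern.

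## 3 Outline of proof of Theorems 2.1 and 2.4

Assume (2) and (3). We write $C$ for constants that depend only on $K$, the test and other fixed parameters. Decompose
$$
F=L+R,\qquad L(y)=\sum_\mu a_\mu y_\mu .
$$
Then $\mathbf ER^2=b^2$, $\mathbf ER^4\le C$, and $|\widehat R(S)|\le\delta/\sqrt N$ for all $S$.

Consider a new neuron with independent history $x$ and synaptic variables $\omega_1,\dots,\omega_N$. Let $\mathbf E_*$ denote expectation over these variables only. For a rule $H$, the field that this neuron receives from a state $u$ is
$$
H_u=N^{-1/2}\sum_ju_jH(xx_j,\omega_j).
$$
For $\eta\in(0,1]$ define
$$
U_\eta=\{u\in[-1,1]^N:\|u\|_{\ell^1}\le\eta N\},\qquad\|A\|_\eta=\frac1N\max_{u\in U_\eta,\,v\in U_1}u^\top Av .
$$
The first ingredient says that a small set of neurons has a small effect.

**Lemma 3.1.** *There are functions $M,D\ge0$ of the patterns, with $\mathbf EM\le C$ and $\mathbf ED\le C\delta$, such that for all $\eta$ and all $u\in U_\eta$,*
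$$
\mathbf E_*L_u^2\le\eta M,\qquad\mathbf E_*R_u^2\le\eta b^2+D.
$$
*Moreover, $\mathbf E\|J\|_\eta^2+\mathbf E\|\widetilde J\|_\eta^2\le C(\eta+\delta)$.*

The main ingredient says that the non-linear part of the field is asymptotically Gaussian and independent of the Hebbian part. This holds even if the state depends on the patterns.

**Proposition 3.2** (Uniform central limit theorem). *For fixed $t\in\mathbb R$, uniformly in deterministic $\varphi\colon\{\pm1\}^p\to[0,1]$,*
$$
\mathbf E\max_{u,u'\in U_1}\Big|\mathbf E_*\Big[\varphi(x)e^{\mathrm itL_{u'}}\Big(e^{\mathrm itR_u}-e^{-t^2b^2|u|^2/2N}\Big)\Big]\Big|\longrightarrow0 .
$$

To prove it, we split the neurons at random into two halves. The field from one half is almost uncorrelated with bounded functions of the field from the other. Averaging over the split turns this fact into the differential equation of the Gaussian characteristic function, and we conclude as in the method of Tikhomirov [25].

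We then pass from $\widetilde J$ to $J$ one neuron at a time. This is a Lindeberg argument, as used for spin glasses in [3] and for independent samples in [11, 18]. Our fields need not have exponential moments, so we truncate them under the full Gibbs measure, using exchangeability and Lemma 3.1. This compares expectations, and the following lemma completes the argument. Call a test *smooth* if $\psi$ is bounded and the derivatives of $\psi$ and $\Psi$ of orders one to three are bounded.

**Lemma 3.3.** *For a smooth test and $e^{o(N)}$ labellings, $\max_\ell|\Phi(J,\ell)-\mathbf E\Phi(J,\ell)|\to0$ in probability. The same holds for $\widetilde J$.*

For Theorem 2.4, we compute the Fourier coefficients of (4) from the transfer operators of a reflected random walk. The barriers can then be estimated in the linear model, where the noise is independent of the patterns.

## 4 Conclusion

We determined when a local learning rule of size (2) may be replaced by a weighted Hebbian rule with Gaussian noise, and proved that learning within bounds gives a memory span of order $N$. The constants in Theorem 2.4 are not sharp. Finding the exact span is now a question about the linear model, which we do not solve. We also give no rate of convergence, and discontinuous neuron updates are controlled only through energy barriers.

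## Broader impact

This is a mathematical study of networks trained on random patterns. We foresee no direct societal risk.

## References

[1] D. J. Amit, S. Fusi, *Learning in neural networks with material synapses*, Neural Comput. 6 (1994).

[2] Á. Backhausz, B. Szegedy, *Action convergence of operators and graphs*, Canad. J. Math. 74 (2022).

[3] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.

[4] X. Cheng, A. Singer, *The spectrum of random inner-product kernel matrices*, Random Matrices Theory Appl. 2 (2013).

[5] B. Derrida, J.-P. Nadal, *Learning and forgetting on asymmetric, diluted neural networks*, J. Stat. Phys. 49 (1987).

[6] Z. Fan, A. Montanari, *The spectral norm of random inner-product kernel matrices*, Probab. Theory Related Fields 173 (2019).

[7] Y. Feng, N. Brunel, *Storage capacity of networks with discrete synapses and sparsely encoded memories*, arXiv:2112.06711.

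[8] J. L. van Hemmen, *Nonlinear neural networks near saturation*, Phys. Rev. A 36 (1987).

[9] J. L. van Hemmen, G. Keller, R. Kühn, *Forgetful memories*, Europhys. Lett. 5 (1988).

[10] J. J. Hopfield, *Neural networks and physical systems with emergent collective computational abilities*, Proc. Natl. Acad. Sci. USA 79 (1982).

[11] H. Hu, Y. M. Lu, *Universality laws for high-dimensional learning with random features*, IEEE Trans. Inform. Theory 69 (2023).

[12] S. Lahiri, S. Ganguli, *A memory frontier for complex synapses*, NeurIPS (2013).

[13] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer (1991).

[14] A. Lepre, *Thermodynamics of forgetting in a bounded Hopfield network*, arXiv:2611.08258.

[15] C. Mazza, *On the storage capacity of nonlinear neural networks*, Neural Networks 10 (1997).

[16] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics (1989).

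[17] M. Mézard, J.-P. Nadal, G. Toulouse, *Solvable models of working memories*, J. Physique 47 (1986).

[18] A. Montanari, B. Saeed, *Universality of empirical risk minimization*, COLT (2022).

[19] J.-P. Nadal, G. Toulouse, J.-P. Changeux, S. Dehaene, *Networks of formal neurons and memory palimpsests*, Europhys. Lett. 1 (1986).

[20] C. M. Newman, *Memory capacity in neural network models: rigorous lower bounds*, Neural Networks 1 (1988).

[21] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

[22] G. Parisi, *A memory which forgets*, J. Phys. A 19 (1986).

[23] M. Rudelson, R. Vershynin, *Sampling from large matrices: an approach through geometric functional analysis*, J. ACM 54 (2007).

[24] H. Sompolinsky, *Neural networks with nonlinear synapses and a static noise*, Phys. Rev. A 34 (1986).

[25] A. N. Tikhomirov, *On the convergence rate in the central limit theorem for weakly dependent random variables*, Theory Probab. Appl. 25 (1980).

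## A Proof of Theorem 2.1

### A.1 Sufficiency

Let $J^{(k)}_{ij}$ equal $J_{ij}$ if $i,j\le k$, and $\widetilde J_{ij}$ otherwise. Then $J^{(0)}=\widetilde J$, $J^{(N)}=J$, and $\|J^{(k)}\|_\eta\le\|J\|_\eta+2\|\widetilde J\|_\eta$.

Let $A$ be any of these matrices and $u\in U_1$. Distinguishing whether or not more than $\eta N$ of the $|(Au)_i|$ exceed $T$ gives
$$
\frac1N\sum_i(|(Au)_i|-T)_+\le\|A\|_\eta+(\|A\|_1-T\eta)_+\le\|A\|_\eta+\frac{\|A\|_1^2}{T\eta}.
$$
For $T\geq1$, we take $\eta=T^{-2/3}$ and use Lemma 3.1:
$$
\mathbf E\max_{u\in U_1}\frac1N\sum_i(|(Au)_i|-T)_+\le C\big(T^{-1/3}+\sqrt\delta\big).\tag{5}
$$

By (5), clipping the last argument of $\psi$ at a high level and then mollifying $\psi$ and $\Psi$ changes $\Phi$ by an arbitrarily small amount in $L^1$, simultaneously for all labellings. We may therefore assume that the test is smooth. The claim for $\Phi_\infty$ follows from that for $\Phi$: replacing $\Psi$ by $\beta\Psi$ and dividing by $\beta$ approximates $\Phi_\infty$ within $C/\beta$. By Lemma 3.3, it remains to compare $\mathbf E\Phi(J,\ell)$ and $\mathbf E\Phi(\widetilde J,\ell)$ uniformly in $\ell$.

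Fix $\gamma\in(0,1/2)$. By Lemma 3.1 and the deterministic bound (14) of Appendix D, the first and last $\gamma N$ steps of the interpolation change $\mathbf E\Phi$ by at most $C\sqrt\gamma+o(1)$. It thus suffices to prove
$$
N\,\mathbf E\Phi(J^{(k)},\ell)-N\,\mathbf E\Phi(J^{(k-1)},\ell)\longrightarrow0\tag{6}
$$
uniformly in $\gamma N\le k\le(1-\gamma)N$ and in $\ell$.

*Step 1: removing a neuron.* Let $A$ be one of $J^{(k)},J^{(k-1)}$. These matrices agree outside row and column $k$. Neuron $k$ now plays the role of the new neuron, so $\mathbf E_*$ integrates over $x_k$ and $(\omega_{kj},g_{kj})_j$. For $v'=(v_j)_{j\ne k}$ put
$$
h'_j=\sum_{i\ne k}A_{ji}v_i,\qquad\psi_j=\psi(\ell_j,v_j,\cdot),\qquad m'=\frac1N\sum_{j\ne k}\psi_j(h'_j).
$$
Let $\langle\cdot\rangle'$ be the average over $v'$ with weights proportional to $e^{N\Psi(m')}$. It is the same for both matrices and does not involve the variables of neuron $k$. Set
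$$
\Delta=N\big(\Psi(m)-\Psi(m')\big),\qquad X=\log\Big\langle\sum_{v_k\in V_{\ell_k}}e^\Delta\Big\rangle'.
$$
The left side of (6) is the difference between the two values of $\mathbf EX$. Taylor expansion gives
$$
N(m-m')=\psi_k\Big(\sum_jA_{kj}v_j\Big)+\sum_jA_{kj}\nabla\psi_j(h_j')v_k+\frac12\sum_jA_{kj}^2\nabla^2\psi_j(h'_j)[v_k,v_k]+O\Big(\sum_j|A_{kj}|^3\Big).\tag{7}
$$

Let $Y=Y(v')$ be the vector of the linear forms $\sum_jA_{kj}u_j$, where $u_j$ runs through the entries of $v_j$ and of $\nabla\psi_j(h'_j)$. These coefficients are bounded and do not involve neuron $k$. Define $\Delta^\circ$ by dropping the remainder in (7), replacing $A_{kj}^2$ by $\theta/N$, and applying $\nabla\Psi(m')$. Given $v',\ell_k,v_k$, this is a $C$-Lipschitz function of $Y$, and it is the same function for both matrices.

A first-order expansion gives $|N(m-m')|\le C(1+|Y|+\sum_jA_{kj}^2)$. Moreover, $\Delta$ differs from $N\nabla\Psi(m')(m-m')$ by at most $CN|m-m'|^2$. Now use (2), Lemma 3.1, and Lemma C.2 applied separately to $j<k$ and $j>k$. We obtain
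$$
\mathbf E\max_{v'}\mathbf E_*\max_{v_k}\Delta^2\le C,\qquad\mathbf E\max_{v'}\mathbf E_*\max_{v_k}|\Delta-\Delta^\circ|\longrightarrow0.\tag{8}
$$

*Step 2: truncation.* Define $X_T$ and $X_T^\circ$ like $X$, with $[\Delta]_T$ and $[\Delta^\circ]_T$ in place of $\Delta$. By (8), $\mathbf E|X_T-X_T^\circ|\to0$ for fixed $T$.

Let $\langle\cdot\rangle_0$ be the product of $\langle\cdot\rangle'$ and the uniform law of $v_k$. Let $\langle\cdot\rangle_T$ and $\langle\cdot\rangle$ be its normalised tilts by $e^{[\Delta]_T}$ and $e^\Delta$. The last of these is the full Gibbs measure. By Jensen's inequality,
$$
-\langle(-\Delta-T)_+\rangle_T\le X-X_T\le\langle(\Delta-T)_+\rangle .
$$
On $\{\Delta<-T\}$, the density of $\langle\cdot\rangle_T$ with respect to $\langle\cdot\rangle_0$ is at most one. Hence the left side has expectation at least $-C/T$, by (8).

For the right side, expand $\psi_j$ around the full field $(Av)_j$ instead of $h_j'$. This gives
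$$
|\Delta|\le C\Big(1+\sum_jA_{kj}^2+\sum_e|(Au^e)_k|\Big).
$$
Here the finitely many vectors $u^e\in U_1$ list the rescaled entries of $\nabla\psi_j((Av)_j)$, so their definition does not single out $k$. Neuron $k$ is exchangeable with $1,\dots,k$ in $J^{(k)}$, and with $k,\dots,N$ in $J^{(k-1)}$. Both classes have at least $\gamma N$ elements. We average over the class, apply (5), and use $\mathbf E(\sum_jA_{kj}^2)^2\le C$. For large $T$ this yields
$$
\mathbf E|X-X_T|\le C\gamma^{-1}\big(T^{-1/3}+\sqrt\delta\big).\tag{9}
$$

*Step 3: comparison.* Fix $T$. The argument of the logarithm in $X_T^\circ$ lies in a fixed compact subset of $(0,\infty)$. By polynomial approximation, it suffices to compare the expectations of its integer powers. Each power is an average under independent copies of $\langle\cdot\rangle'$. So it suffices to compare
$$
\mathbf E_*\big[\mathbf 1\{\ell_k=l\}\,G(\mathbf Y)\big]\tag{10}
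$$
for the two matrices. Here $\mathbf Y$ consists of a fixed number of forms $\sum_jA_{kj}u_j$. The comparison must be uniform over their bounded coefficients, and over all $G$ with given bounds on the supremum and the Lipschitz constant.

First take $G(\mathbf y)=e^{\mathrm i\langle\mathbf t,\mathbf y\rangle}$ with $\mathbf t$ fixed. Then $\langle\mathbf t,\mathbf Y\rangle$ is a fixed multiple of a single form with $u\in U_1$ and $u_k=0$. With $u^-_j=u_j\mathbf 1\{j<k\}$, this form equals, for the two matrices,
$$
L_u+R_{u^-}+\frac b{\sqrt N}\sum_{j>k}u_jg_{kj}\qquad\text{and}\qquad L_u+\frac b{\sqrt N}\sum_{j\ne k}u_jg_{kj}.
$$
By Proposition 3.2, the maximal difference of (10) tends to zero in $L^1$.

For general $G$, cut it off outside a large ball and convolve it with a narrow Gaussian. The resulting errors are uniformly small, since $\mathbf E\max\mathbf E_*|\mathbf Y|^2\le C$. The Fourier transforms of the modified functions have a common integrable bound. Fourier inversion and dominated convergence now give the required comparison.

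Letting $T\to\infty$ in (9) proves (6). Letting $\gamma\to0$ finishes the proof. ∎

### A.2 Proof of Proposition 3.2

Write $\bar R(y)=\int_0^1R(y,\omega)\,\mathrm d\omega$.

**Lemma A.1.** *Fix $K'$. Let $I\subset[N]$, and let $\mathcal G$ be a family of at most $e^{K'N}$ functions from $\{\pm1\}^p$ to the unit disc, which may depend on $(x_j)_{j\notin I}$. Uniformly in $I$ and $\mathcal G$,*
$$
\mathbf E\max_{G\in\mathcal G}N^{-1/2}\sum_{j\in I}\big|\mathbf E_*[\bar R(xx_j)G(x)]\big|\longrightarrow0.
$$

*Proof.* We may take the functions real. Condition on $(x_j)_{j\notin I}$. For fixed $G$, the variables $Z_j=\mathbf E_*[\bar R(xx_j)G(x)]$, $j\in I$, are independent. By Parseval's identity,
$$
\mathbf EZ_j^2=\sum_S\widehat R(S)^2\widehat G(S)^2\le\delta^2/N.
$$
Fix $\varepsilon,\eta\in(0,1)$, and call $j$ *large* if $|Z_j|>\varepsilon/\sqrt N$. The probability that some $G$ has more than $\eta N$ large indices is at most
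$$
e^{K'N}2^N(\delta^2/\varepsilon^2)^{\eta N}\longrightarrow0.
$$
The other indices contribute at most $\varepsilon$. Let $u_j=\operatorname{sign}Z_j$ for large $j$ and $u_j=0$ otherwise. The large indices contribute $\mathbf E_*[GR_u]\le(\mathbf E_*R_u^2)^{1/2}$. By Lemma 3.1, this is at most $(\eta b^2+D)^{1/2}$ outside the exceptional event, and at most $(b^2+D)^{1/2}$ always. The limit superior of the expectation is therefore at most $\varepsilon+C\sqrt\eta$. ∎

*Proof of Proposition 3.2. Step 1: finite families.* Let $u$ range over a deterministic subset of $U_1$. Let $W$ range over a deterministic family of functions of $x$ with $|W|\le1$. Assume that both have cardinality $e^{O(N)}$. Put $\varsigma=b^2|u|^2/N$. We claim that
$$
\mathbf E\max_{u,W}\big|\mathbf E_*\big[W(e^{\mathrm itR_u}-e^{-t^2\varsigma/2})\big]\big|\longrightarrow0.\tag{11}
$$

Let $z_j=N^{-1/2}u_jR(xx_j,\omega_j)$, so that $R_u=\sum_jz_j$. For a uniformly random subset $I\subset[N]$ and $|s|\le|t|$, set
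$$
\Xi=2\,\mathbf E_I\Big[\sum_{j\in I}z_j\exp\Big(2\mathrm is\sum_{l\notin I}z_l\Big)\Big].
$$
For fixed $I$, define $G(x)=W(x)\,\mathbf E_\omega\exp(2\mathrm is\sum_{l\notin I}z_l)$. These functions form a family to which Lemma A.1 applies. Since the $\omega_j$ are independent, we conclude that $\mathbf E\max_{u,W}|\mathbf E_*[W\Xi]|\to0$, uniformly in $s$.

On the other hand, $\Xi$ can be computed exactly. Since $(1+e^{2\mathrm isz})/2=e^{\mathrm isz}\cos(sz)$,
$$
\Xi=e^{\mathrm isR_u}\Big(R_u\Pi-\mathrm i\sum_jz_j\sin(sz_j)\Pi_j\Big),\qquad\Pi=\prod_l\cos(sz_l),\quad\Pi_j=\prod_{l\ne j}\cos(sz_l).
$$
Let $\mathcal E=|\sum_jz_j^2-\varsigma|+\sum_jz_j^4$. We have the elementary bounds
$$
|\cos z-e^{-z^2/2}|\le Cz^4,\qquad|z\sin(sz)-sz^2|\le Cz^4,\qquad|\Pi_j-\Pi|\le Cz_j^2 .
$$
They give $|\Pi-e^{-s^2\varsigma/2}|\le C\min(1,\mathcal E)$, and hence
$$
\big|\Xi-e^{-s^2\varsigma/2}e^{\mathrm isR_u}(R_u-\mathrm is\varsigma)\big|\le C\big(\mathcal E+|R_u|\sqrt{\mathcal E}\big).
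$$
By Lemma C.2, $\mathbf E\max_u\mathbf E_*\mathcal E\to0$. By Lemma 3.1, $\mathbf E\max_u\mathbf E_*R_u^2\le C$. Thus the right side is negligible by the Cauchy–Schwarz inequality.

The function $\phi(s)=\mathbf E_*[We^{\mathrm isR_u}]$ satisfies
$$
\phi'(s)+s\varsigma\phi(s)=\mathrm i\,\mathbf E_*\big[We^{\mathrm isR_u}(R_u-\mathrm is\varsigma)\big].
$$
We have therefore shown that $\mathbf E\max_{u,W}|\phi'(s)+s\varsigma\phi(s)|\to0$ uniformly in $|s|\le|t|$. Integrating the derivative of $e^{s^2\varsigma/2}\phi(s)$ proves (11).

*Step 2: discretisation.* Fix $\tau\in(0,1)$. Round $u$ to a grid of mesh $\tau$. This changes $\varsigma$ by at most $C\tau$, and it changes $R_u$ by at most $\tau(b^2+D)^{1/2}$ in $L^2(\mathbf E_*)$.

Next, write $L_{u'}=\langle\zeta,x\rangle$, where $\zeta_\mu=N^{-1/2}a_\mu\langle u',\xi^\mu\rangle$. Then $|\zeta|^2\le M$. Let $P=\{\mu:|\lambda_\mu|>\tau\}$. By (2),
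$$
|P|\le KN/\tau,\qquad\sum_{\mu\notin P}a_\mu^2\le K\tau.
$$
The bound (13) of Appendix C then gives $\mathbf E\max_{u'}\sum_{\mu\notin P}\zeta_\mu^2\le C\tau$. Also $M\le\tau^{-2}$ except with probability $C\tau^2$.

The ball of radius $1/\tau$ in $\mathbb R^P$ has a $\tau$-net of cardinality at most $(3/\tau^2)^{KN/\tau}$. Apply (11) to the grid and to the functions $W=\varphi\,e^{\mathrm it\langle\zeta,\cdot\rangle}$ with $\zeta$ in this net. The expectation in the proposition is at most $C\sqrt\tau+o(1)$, and $\tau$ is arbitrary. ∎

### A.3 Necessity

We use the labelling $\ell=\chi_S$, singleton sets $V_l$, a bounded $\psi$, and $\Psi(m)=m$. Then $\Phi$ is bounded, so it suffices to separate the two expectations. We pass to subsequences freely. Given $x_1$, the vectors $y_j=x_1x_j$, $j\ge2$, are independent and uniform.

Suppose that the first condition in (3) fails. Choose $S=S_N$ with $|S|\ne1$ and $\sqrt N\widehat F(S)\to\bar m\in[-\infty,\infty]\setminus\{0\}$. Take $V_l=\{l\}$ and $\psi=\tanh(vh)$. Then
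$$
v_1(Jv)_1=N^{-1/2}\sum_{j\ge2}F(y_j,\omega_{1j})\chi_S(y_j).
$$
By the central limit theorem, $\mathbf E\Phi(J,\ell)\to\mathbf E\tanh(\bar m+Z)\ne0$, where $Z$ is a centred, possibly degenerate, Gaussian. For $\widetilde J$ the limit is zero.

Suppose now that the first condition holds, but $\widehat{F^2}(S)\to z\ne0$ for some $S=S_N\ne\emptyset$. Take $V_l=\{(1+l)/2\}$. Given $v_1=1$,
$$
(Jv)_1=N^{-1/2}\sum_{j\ge2}F(y_j,\omega_{1j})\frac{1+\chi_S(y_j)}2 .
$$
Its mean converges to the same finite value $\bar m$ in both models. If $\theta\to\bar\theta$, its variance tends to $(\bar\theta+z)/2$ for $J$ and to $\bar\theta/2$ for $\widetilde J$. With $\psi=v\cos(h-\bar m)$, the two limits of $\mathbf E\Phi$ are $\frac12e^{-(\bar\theta+z)/4}$ and $\frac12e^{-\bar\theta/4}$, which differ. ∎

## B Proof of Theorem 2.4 and of the corollaries

### B.1 Proof of Corollary 2.3

We use the $p$ labellings $\ell_i=\xi_i^\nu$ and impose the constraints by a large penalty $T$. All estimates apply to both matrices and are uniform in $\nu$. By Lemma 3.1, $\|J\|_1$ is tight, and $\|J\|_\eta\to0$ in probability as $N\to\infty$ and then $\eta\to0$. For $v,v'\in U_1$, the symmetry of $J$ gives
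$$
\|v-v'\|_{\ell^1}\le2\eta N\quad\Longrightarrow\quad\|J(v-v')\|_{\ell^1}\le2N\|J\|_\eta .\tag{12}
$$

For the barrier, take $v_i=(\sigma_i,\xi_i^\nu)$. Choose $\psi$ so that
$$
m_1=\frac{\mathcal H(\sigma)-\mathcal H(\xi^\nu)}N,\qquad m_2=\frac{\operatorname{dist}(\sigma,\xi^\nu)}N,
$$
and let $\Psi=-m_1-T|m_2-d|$. Clearly $\Phi_\infty\ge-\operatorname{Bar}_\nu(d)-T/N$. Since $|m_1|\le\|J\|_1$, a maximiser has $|m_2-d|\le2\|J\|_1/T+1/N$. It can be moved to distance $\lfloor dN\rfloor$ by changing a fraction $\eta\le2\|J\|_1/T+2/N$ of its spins. By (12), this changes $m_1$ by at most $2\|J\|_\eta$. Thus $\Phi_\infty+\operatorname{Bar}_\nu(d)\to0$ in probability as $N\to\infty$ and then $T\to\infty$.

For the dynamics, take $v_i=(v_i^0,\dots,v_i^t)$, with $v_i^0=\pm1$ and the other entries in a grid of mesh $T^{-2}$. Let
$$
m_1=\frac{\langle v^t,\xi^\nu\rangle}N,\qquad m_2=\frac{\operatorname{dist}(v^0,\xi^\nu)}N,\qquad m_3=\frac1N\sum_{s<t}\|v^{s+1}-f(Jv^s)\|_{\ell^1},
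$$
and $\Psi=-m_1-T(m_2-d)_+-Tm_3$. Rounding a true trajectory gives
$$
\Phi_\infty\ge-\operatorname{Ov}_\nu(d,t)-C(1+\|J\|_1)/T.
$$
Consequently a maximiser has $(m_2-d)_++m_3\le C(1+\|J\|_1)/T$. Move its cue to the nearest admissible one and run the true dynamics. Applying (12) $t$ times shows that the two trajectories are close in $N^{-1}\|\cdot\|_{\ell^1}$. Hence $\Phi_\infty+\operatorname{Ov}_\nu(d,t)\to0$ in the same double limit. Theorem 2.1 now gives both claims. ∎

### B.2 Bounds on the barriers

Let $\rho=d(1-d)$ and $\operatorname{Ent}(d)=-d\log d-(1-d)\log(1-d)$. Part (a) below adapts Newman's first-moment argument [20].

**Proposition B.1.** *Assume (2) and (3).*

*(a) Let $\mathcal N\subset[p]$, and let $t>0$ satisfy $\limsup t\max_\mu|\lambda_\mu|<1$. Suppose that*
$$
\liminf\Big[t\sqrt\rho\,\min_{\nu\in\mathcal N}\lambda_\nu+\frac1{2N}\sum_\mu\log(1-t^2\lambda_\mu^2)-\frac{t^2b^2}2\Big]>\operatorname{Ent}(d).
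$$
*Then for some $\varepsilon>0$ we have $\min_{\nu\in\mathcal N}\operatorname{Bar}_\nu(d)\ge\varepsilon$ with probability tending to one.*

*(b) For every $\varepsilon>0$, with probability tending to one, $\operatorname{Bar}_\nu(d)\le2\rho(\lambda_\nu-b/\sqrt\pi)+\varepsilon$ for all $\nu$.*

*Proof.* By Corollary 2.3 we may work with $\widetilde J$. Since $p=e^{o(N)}$, it suffices to obtain exponentially small failure probabilities for each $\nu$. By a change of signs, assume $\xi^\nu=(1,\dots,1)$.

Let $\sigma=-1$ exactly on a set $I$ of size $n=\lfloor dN\rfloor$, and put $\rho_N=n(N-n)/N^2$. Then
$$
\mathcal H(\sigma)-\mathcal H(\xi^\nu)=2\rho_N\lambda_\nu N+2\sqrt{\rho_N}\sum_{\mu\ne\nu}\lambda_\mu X_\mu Y_\mu+\frac{2b}{\sqrt N}\sum_{i\in I,\,j\notin I}g_{ij}.
$$
Here $X_\mu$ and $Y_\mu$ are the sums of $\xi^\mu$ over $I$ and $I^c$, normalised to unit variance. They are independent and sub-Gaussian, so
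$$
\mathbf Ee^{sX_\mu Y_\mu}\le\mathbf Ee^{s^2X_\mu^2/2}\le(1-s^2)^{-1/2}\qquad(|s|<1).
$$
The last term in the energy difference is Gaussian with variance $4\rho_Nb^2N$. A Chernoff bound and a union bound over the at most $e^{N\operatorname{Ent}(d)}$ sets $I$ prove (a).

For (b), we choose $I$ as a function of $g$ alone. Fix $n$ disjoint pairs of neurons and set all remaining spins to $+1$. Go through the pairs in order. Give the $k$-th pair $(i,i')$ the opposite spins $(s,-s)$ that maximise $s\sum_j(g_{ij}-g_{i'j})\sigma_j$, where $j$ runs over the spins already assigned.

These maxima are independent absolute values of centred Gaussians with variances $2(N-2n+2k-2)$. The mean of their sum is
$$
\frac2{\sqrt\pi}N^{3/2}\Big(\int_0^d\sqrt{1-2x}\,\mathrm dx+o(1)\Big)\ge\frac2{\sqrt\pi}N^{3/2}(\rho+o(1)).
$$
The remaining terms of $\sum_{i<j}g_{ij}(\sigma_i\sigma_j-1)$ form a centred Gaussian of variance $O(N^2)$. By Gaussian concentration, the noise contributes at most $-(2\rho b/\sqrt\pi-\varepsilon/3)N$ to the energy difference, except with exponentially small probability.

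Since $I$ is independent of the patterns and $\sum_\mu\lambda_\mu^2\le\theta N$, a Chernoff bound with a small parameter bounds the middle term by $\varepsilon N/3$ in the same sense. ∎

### B.3 Proof of Theorem 2.4

*(i)* On functions on $\{-B,\dots,B\}$, define
$$
Ph(w)=\frac{h([w+1]_B)+h([w-1]_B)}2,\qquad Qh(w)=\frac{h([w+1]_B)-h([w-1]_B)}2 .
$$
Let $h_0(w)=w/B$. Put $M_\mu=Q$ for $\mu\in S$ and $M_\mu=P$ otherwise. Then $\widehat F(S)$ is the uniform average of $M_1\cdots M_ph_0$.

The operator $P$ preserves this average, while the average of $Qh$ telescopes. Hence $\widehat F(\emptyset)=0$, and for $\mu=\min S$,
$$
\widehat F(S)=\frac{h(B)-h(-B)}{2B+1},\qquad h=M_{\mu+1}\cdots M_ph_0 .
$$
Both operators are contractions in the supremum norm, and $P^nh_0$ is $B^{-1}$-Lipschitz. If $|S|\ge2$, then $\|h\|_\infty\le\sup_n\|QP^nh_0\|_\infty\le1/B$, so $|\widehat F(S)|\le B^{-2}$. Flipping one $y_\mu$ changes $w_p$ by at most $2$, so $|\widehat{F^2}(S)|\le2/B$ for $S\ne\emptyset$. This proves (3).

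For singletons, the same formula gives
$$
a_{p-n}=\frac{2\Lambda_n}{2B+1},\qquad\Lambda_n=P^nh_0(B).
$$
The updates preserve order, so $\Lambda_n$ is non-negative and non-increasing. Let $\mathcal T$ be the time at which the walk started at $B$ reaches $-B$. By then the walks from all starting points have merged, so $\Lambda_n\le\mathbf P(\mathcal T>n)$. The mean time to move from distance $k$ to distance $k+1$ from the top is $2(k+1)$. Hence $\mathbf E\mathcal T=2B(2B+1)$ and $\sum_\mu a_\mu\le4B$. Together with $|F|\le1$ and $a_\mu\le1/B$, this proves (2).

The walk is a simple random walk folded at $\pm(B+\frac12)$. By Donsker's theorem, if $n/B^2\to s$, then $\Lambda_n$ tends to the mean at time $s$ of reflected Brownian motion on $[-1,1]$ started at $1$. Expanding the identity function in the Neumann eigenfunctions $\sin(\pi kx/2)$, $k$ odd, shows that this mean is $\Lambda(s)$.

Since $\Lambda_n\le\min(1,6B^2/n)$, dominated convergence gives $\sum_\mu a_\mu^2\to\int_0^\infty\Lambda^2$. Also $\theta=(B+1)/(3B)\to1/3$. Hence $b\to b_*$.

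Finally, the Markov property gives $\mathbf P(\mathcal T>p)\le2^{-\lfloor p/(2\mathbf E\mathcal T)\rfloor}$. A union bound over the synapses proves the statement on initial weights made after the theorem.

*(ii)* Apply Proposition B.1(a) with $t=\tau\kappa$, where $\tau\in(0,1)$. Then $t\lambda_\mu\le\tau+o(1)$. The function $-\log(1-x)/x$ is increasing and at least one, and $N^{-1}\sum_\mu\lambda_\mu^2+b^2\to1/3$. So the hypothesis holds for all ages up to $s\kappa^2N$ provided that
$$
\tau\sqrt\rho\,\Lambda(s)+\frac{\kappa^2}6\log(1-\tau^2)>\operatorname{Ent}(d).
$$
For $\kappa\le2/5$, take $d=1/500$ and $\tau=0.55$. At $s=0$ the left side exceeds $0.0149$, while $\operatorname{Ent}(d)<0.0145$. By continuity, some $s>0$ works.

For $\kappa=1/5$, take $s=1/4$, $d=1/2000$ and $\tau=0.6$. The first term of the series gives $\Lambda(1/4)>0.595$. The left side then exceeds $0.0050$, while $\operatorname{Ent}(d)<0.0044$.

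*(iii)* The first claim follows from Proposition B.1(b) and the monotonicity of $\Lambda_n$. Using $k^2+l^2\ge2kl$, we find
$$
\int_0^\infty\Lambda^2=\frac{512}{\pi^6}\sum_{k,l\text{ odd}}\frac1{k^2l^2(k^2+l^2)}\le\frac{256}{\pi^6}\Big(\sum_{k\text{ odd}}k^{-3}\Big)^2<0.2946,
$$
so $b_*>0.196$. Moreover $\Lambda(s)\le e^{-\pi^2s/8}$. For $\kappa=1/5$ we get $\Lambda(25/8)<0.0212<\kappa b_*/\sqrt\pi$. For $\kappa\ge10$ we get $\Lambda(0)=1<\kappa b_*/\sqrt\pi$. ∎

### B.4 Proof of Corollary 2.5

Here $F^2=1$ and $a_\mu\sim\sqrt{2/(\pi p)}$, so (2) and the second condition in (3) hold. Put $\Sigma=\sum_{\mu\ge2}y_\mu$.

For odd $p$ and $1\in S$, we have $\widehat F(S)=\mathbf E[\mathbf 1\{\Sigma=0\}\chi_{S\setminus\{1\}}]$. The product $y_2\cdots y_p$ is determined by $\Sigma$. Therefore $|\widehat F([p])|=a_1$, and (3) fails.

For even $p$, the coefficients of even degree vanish. For $2\le|S|\le p-2$, symmetry and Parseval's identity give $\widehat F(S)^2\le\binom p2^{-1}$. For $S=[p-1]$,
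$$
|\widehat F(S)|=\tfrac12\big|\mathbf E[\mathbf 1\{|\Sigma|=1\}(y_2\cdots y_p)\,y_p]\big|\le\frac1{p-1},
$$
because $\mathbf E[y_p\mid\Sigma]=\Sigma/(p-1)$. Thus (3) holds, and $b^2\to1-2/\pi$.

In Proposition B.1(a), take $d=0.003$ and choose $t$ so that $t\lambda_\mu\to0.64$. For $\alpha\le0.038$,
$$
0.64\sqrt\rho+\frac\alpha2\Big(\log0.5904-0.4096\Big(\frac\pi2-1\Big)\Big)>0.0205>\operatorname{Ent}(0.003).\qquad∎
$$

## C Proofs of auxiliary results

The next lemma follows the decoupling argument for cut norms in [23].

**Lemma C.1.** *If $J^H$ is the matrix produced by a square-integrable rule $H$, then*
$$
\mathbf E\|J^H\|_\eta^2\le C\,\mathbf E\max_{u\in U_\eta}\mathbf E_*H_u^2+C\eta\,\mathbf EH^2 .
$$

*Proof.* Let $I$ be a uniformly random subset of $[N]$ and put $f_j(u)=\sum_{i\in I}u_iJ^H_{ij}$. Since the diagonal vanishes,
$$
u^\top J^Hv=4\,\mathbf E_I\sum_{j\notin I}v_jf_j(u)\le4\,\mathbf E_I\sum_{j\notin I}|f_j(u)| .
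$$
Condition on $I$ and $(x_i)_{i\in I}$. The processes $f_j$, $j\notin I$, are then independent, and $\mathbf E|f_j(u)|\le(\mathbf E_*H_{u\mathbf 1_I}^2)^{1/2}$. With independent signs $\epsilon_j$, the symmetrisation and contraction inequalities [13, Lemma 6.3 and Theorem 4.12] give
$$
\mathbf E\max_u\Big|\sum_j\big(|f_j(u)|-\mathbf E|f_j(u)|\big)\Big|^2\le16\,\mathbf E\max_u\Big|\sum_j\epsilon_jf_j(u)\Big|^2 .
$$
Since $|u|^2\le\eta N$, the last maximum is at most $\eta N\sum_{i\in I}(\sum_{j\notin I}\epsilon_jJ^H_{ij})^2$. Its unconditional expectation is at most $\eta N^2\mathbf EH^2$. Dividing by $N^2$ proves the lemma. ∎

*Proof of Lemma 3.1.* For $P\subset[p]$, let $M_P$ be the operator norm of $\sum_{\mu\in P}a_\mu^2\xi^\mu(\xi^\mu)^\top$. For a unit vector $u$ and $s=(4\max_Pa_\mu^2)^{-1}$,
$$
\mathbf E\exp\Big(s\sum_{\mu\in P}a_\mu^2\langle u,\xi^\mu\rangle^2\Big)\le\prod_{\mu\in P}(1-2sa_\mu^2)^{-1/2}\le\exp\Big(2s\sum_{\mu\in P}a_\mu^2\Big).
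$$
Taking a $1/4$-net of the unit sphere with at most $9^N$ points gives
$$
\mathbf EM_P\le C\Big(\sum_{\mu\in P}a_\mu^2+N\max_{\mu\in P}a_\mu^2\Big).\tag{13}
$$
Since $\mathbf E_*L_u^2=N^{-1}\sum_\mu a_\mu^2\langle u,\xi^\mu\rangle^2$, we may take $M=M_{[p]}$.

Next let $\Gamma=\sum_S\widehat R(S)^2\chi_S$. For $i\ne j$,
$$
\mathbf E_*[R(xx_i,\omega_i)R(xx_j,\omega_j)]=\Gamma(x_ix_j).
$$
Hence $\mathbf E_*R_u^2\le\eta b^2+D$ with $D=\sqrt N\|J^\Gamma\|_1$. Parseval's identity and Jensen's inequality give, for $u\in U_1$,
$$
\mathbf E\Gamma^2=\sum_S\widehat R(S)^4\le\frac{\delta^2b^2}N,\qquad\mathbf E_*\Gamma_u^2\le\frac{\delta^2}N\mathbf E_*\bar R_u^2\le\frac{\delta^2}N(b^2+D).
$$
Lemma C.1 with $H=\Gamma$ now yields $\mathbf ED^2\le C\delta^2(1+\mathbf ED)$. As $D$ is bounded for each $N$, it follows that $\mathbf ED\le C\delta$.

Finally, apply Lemma C.1 with $H=F$ and with $H=\widetilde F$. ∎

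**Lemma C.2.** *For $H\in\{F,\widetilde F,R\}$,*
$$
\mathbf E\max_{u\in U_1}\mathbf E_*\Big|\frac1N\sum_ju_j\big(H(xx_j,\omega_j)^2-\mathbf EH^2\big)\Big|^2\longrightarrow0 .
$$

*Proof.* We first check that $\epsilon_H:=\max_{S\ne\emptyset}|\widehat{H^2}(S)|\to0$. For $F$ this is (3). The non-constant coefficients of $\widetilde F^2$ are those of $L^2$, which are at most $2K^2/N$ in absolute value. For $R$, write $R^2=F^2-2RL-L^2$ and use
$$
|\widehat{RL}(S)|\le\sum_\mu|a_\mu|\,|\widehat R(S\triangle\{\mu\})|\le K\delta.
$$

Now expand the square. The diagonal terms contribute at most $C/N$. For $i\ne j$, the $\mathbf E_*$-covariance of the two squared entries is $\sum_{S\ne\emptyset}\widehat{H^2}(S)^2\chi_S(x_ix_j)$. Its $L^2$ norm is at most $\epsilon_H(\mathbf EH^4)^{1/2}$. Bounding $|u_iu_j|$ by one finishes the proof. ∎

## D Concentration inequality

*Proof of Lemma 3.3.* Let $A,A'$ be symmetric matrices, each with its own labels. Suppose that the labels, and the entries with both indices outside a set $I$ of size at most $\eta N$, agree off $I$. If $v$ and $v'$ agree off $I$, then for $i\notin I$,
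$$
(Av-A'v')_i=\big(A(v\mathbf 1_I)-A'(v'\mathbf 1_I)\big)_i .
$$
The function $\psi$ is bounded and Lipschitz, and there are at most $e^{C\eta N}$ configurations on $I$. Therefore the corresponding values of $\Phi$ satisfy
$$
|\Phi(A)-\Phi(A')|\le C\big(\eta+\|A\|_\eta+\|A'\|_\eta\big).\tag{14}
$$

We regard the disorder as $N$ independent coordinates $(x_i,(\omega_{ij})_{j<i})$. Fix a small $\eta$ and let $\mathcal A=\{\|J\|_\eta\le\eta^{1/4}\}$. This event does not depend on $\ell$. By Lemma 3.1, $\mathbf P(\mathcal A^c)\le C\sqrt\eta\le1/4$ for large $N$. By (14), two outcomes in $\mathcal A$ that differ in at most $\eta N$ coordinates have values of $\Phi$ within $C\eta^{1/4}$.

The bounded differences inequality [16], applied to the Hamming distance from a set, shows that two events at distance more than $\eta N$ have probabilities whose product is at most $e^{-\eta^2N}$. Let $\mathrm{med}_\ell$ be a median of $\Phi(J,\ell)$. The events $\mathcal A\cap\{\Phi\le\mathrm{med}_\ell\}$ and $\mathcal A\cap\{\Phi\ge\mathrm{med}_\ell\}$ both have probability at least $1/4$. Hence
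$$
\mathbf P\big(\mathcal A,\ |\Phi(J,\ell)-\mathrm{med}_\ell|>C\eta^{1/4}\big)\le8e^{-\eta^2N}.
$$
Since $\Phi$ is bounded, this also gives $|\mathbf E\Phi(J,\ell)-\mathrm{med}_\ell|\le C\eta^{1/4}+o(1)$. A union bound over the labellings, followed by $\eta\to0$, proves the claim for $J$. The same argument applies to $\widetilde J$. ∎
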